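# Differentially Private Formation Control: Fundamental Limits on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of differentially private formation control usually fix a controller and a privacy mechanism, then bound the resulting error. This paper determines, up to universal constant factors, the smallest steady-state error attainable by any translation-invariant protocol, including nonlinear and time-varying ones. We consider $N$ single integrators with Gaussian process noise on an arbitrary connected graph, where information moves one hop per step. Each agent protects its uncontrolled trajectory with its own parameters $\epsilon_i\le2$ and polynomially small $\delta_i$. Both with and without a trusted aggregator, the optimal error is an explicit sum, over radii, of private mean-estimation errors on balls of the graph.

For identical agents in a large network, let $\Lambda\ge1$ be the ratio of privacy noise to process noise. On a torus of dimension $D\ge2$, the optimal error grows like $\Lambda^{2/(D+2)}$ without an aggregator and like $\Lambda^{1/(D+1)}$ with one. On the best bounded-degree networks it grows like $\log\Lambda$, while the error of the standard static law grows at least linearly for every choice of weights. Finally, privacy parameters can be designed by solving at most $2N$ convex programs, losing only a constant factor in error against all protocols.

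## 1 Introduction

Agents that hold a formation must tell each other how they move, and these messages can expose sensitive behavior. Differential privacy [4] limits that exposure. Its trajectory-level form [3] hides a bounded detour no matter when the detour occurs.

Hawkins and Hale [1, 2] brought this form of privacy to formation control. Their agents share states perturbed by white Gaussian noise and apply a static consensus law. They bound the steady-state error in terms of algebraic connectivity, and in [1] they optimize the bound over edge weights and privacy levels. They also observe that privatizing inputs tends to need more noise than using a trusted aggregator.

This leaves three basic questions. How much of the error is forced by privacy? Which property of the network determines it? What is lost by having no aggregator? In this work we answer all three up to constant factors, for translation-invariant protocols and small $\delta_i$.

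Related work in control includes accuracy limits for privacy of initial states in consensus [5] and the cost of Gaussian input perturbation in linear-quadratic problems [6, 7]. Without privacy, Bamieh et al. [8] showed that dimension limits local relative feedback, and Jensen and Bamieh [9] studied relative feedback as a design constraint. For a single sum without delays, the gap between local and central privacy is classical [10, 11], and Chaudhuri et al. [12] solved central mean estimation with heterogeneous privacy. We know of no earlier result that gives the joint effect of trajectory privacy and propagation delay over all protocols.

Our contributions, under Assumptions 1 and 2 below, are these:

- A formula for the optimal error, up to universal constants, on every graph and for heterogeneous agents, together with a protocol that attains it (Theorem 1).
- A proof that, on sufficiently connected graphs, private links can replace the aggregator against small coalitions of curious agents (Theorem 2).
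- An order-optimal topology under a degree limit for identical agents, and a convex method for choosing privacy levels (Theorems 3 and 4).

The table shows the order of the error for identical agents in large networks. Here $\Lambda\ge1$ is the ratio of the privacy noise scale to the process noise scale, and it is proportional to $1/\epsilon$.

| Network | Static law, any weights | Optimum, no aggregator | Optimum, aggregator |
|---|---|---|---|
| Torus, $D\ge2$ | at least $\Lambda$ | $\Lambda^{2/(D+2)}$ | $\Lambda^{1/(D+1)}$ |
| Best bounded-degree graph | at least $\Lambda$ | $1+\log\Lambda$ | $1+\log\Lambda$ |

The main difficulty is the lower bound, since a protocol may use arbitrary messages and arbitrary noise. We show that at each time scale every protocol induces a matrix of local averaging weights, and that privacy limits those weights.

Several of our tools have precedents. Dyadic and Haar decompositions appear in private data release [13, 14], and conditional independence given a transcript is used in [10, 11]. Lemma 3 is a tracing argument in the spirit of [15]. It is related to a recent high-dimensional optimality result for additive noise [17], but it applies to all mechanisms. The masking in Theorem 2 is that of Sabater et al. [18]; see also [19].

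Section 2 collects background, and Section 3 states the problem and our protocol. Section 4 characterizes performance, Section 5 treats co-design, Section 6 gives examples, and Section 7 concludes.

*Notation:* We write $[N]=\{1,\dots,N\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. A *dyadic* number is one of $1,2,4,\dots$. For $a,\sigma\in\mathbb R^N$, $a\sigma$ is the entrywise product. The standard Gaussian density and upper tail are $\varphi$ and $Q$.

## 2 Background and Preliminaries

### 2.1 Graph Theory Background

**Assumption 1.** The communication graph $\mathcal G$ is connected, simple and undirected, with node set $[N]$ and $N\ge2$.

Let $\operatorname{dist}$ be hop distance, and define the ball $B_i(r)=\{j:\operatorname{dist}(i,j)<r\}$. Thus $B_i(1)=\{i\}$. The radius of $\mathcal G$ is $\min_i\max_j\operatorname{dist}(i,j)$.

### 2.2 Differential Privacy Background

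**Definition 1 (Differential privacy [3]).** Two trajectories of agent $j$ are *adjacent* if their difference has $\ell_2$ norm at most $b_j>0$. A randomized map $\mathcal M$ is $(\epsilon_j,\delta_j)$-*private* if
$$\mathbb P[\mathcal M(w_j)\in S]\le e^{\epsilon_j}\,\mathbb P[\mathcal M(w_j')\in S]+\delta_j$$
for all adjacent $w_j,w_j'$ and all measurable $S$.

Privacy is preserved by post-processing and by averaging over independent randomness [4].

**Lemma 1 (Gaussian mechanism [3]).** Suppose a mechanism adds Gaussian noise to a linear function of its input. If adjacent inputs shift the mean by at most $z$ in the Mahalanobis norm of the noise, then the mechanism is $(\epsilon,Q(\epsilon/z-z/2))$-private.

## 3 Problem Formulation

### 3.1 Problem Statement

As in [1], we measure each state relative to the agent's place in the desired formation, so the goal is agreement. The dynamics are
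$$x_i(k+1)=x_i(k)+u_i(k)+n_i(k),\qquad n_i(k)\sim\mathcal N(0,s_i^2I_d),$$
with independent noises, $s_i>0$, and deterministic initial states. With $\bar x=\frac1N\sum_ix_i$, the steady-state error is
$$e_{ss}=\limsup_{T\to\infty}\frac1{TN}\sum_{k<T}\sum_{i}\mathbb E\|x_i(k)-\bar x(k)\|^2 .$$

**Problem 1.** Do each of the following:

i. Construct a private formation control protocol for any graph.

ii. Show that no private protocol has a much smaller error.

iii. Use this characterization to design the topology and the privacy parameters.

**Assumption 2.** Let $s_{\max}=\max_js_j$. For all $j$,
$$0<\epsilon_j\le2,\qquad 0<\delta_j\le N^{-3}s_j^2/s_{\max}^2,\qquad \delta_j\ln(1/\delta_j)\le\epsilon_j^2 .$$

A small $\delta_j$ is customary, since Definition 1 lets an agent publish everything with probability $\delta_j$. The value $0.05$ in the simulations of [1] is not covered for $N\ge3$. We define the privacy noise scale
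$$\sigma_j=b_j\sqrt{\ln(1/\delta_j)}\,/\,\epsilon_j ,$$
which is within a universal factor of the standard deviation used in [1].

### 3.2 Formation Control Protocols

Let $U_i(k)=\sum_{t<k}u_i(t)$. The *uncontrolled trajectory* of agent $i$ is $w_i=x_i-U_i$, which the agent can compute.

**Definition 2 (Protocol).** A protocol is a measurable map from $w=(w_1,\dots,w_N)$ and random seeds to $U$, with three properties.

- *Locality:* $U_i(k)$ depends only on the seeds and on the values $w_j(t)$ with $t\le k-\max\{1,\operatorname{dist}(i,j)\}$.
- *Translation invariance:* the law of $U_i(k)$ does not change when the same trajectory is added to every $w_j$.
- *Finite moments:* $\mathbb E\|U_i(k)\|^2<\infty$ under the noise model above.

Translation invariance is the relative feedback requirement of [8, 9]. Without it, each agent could stay near a fixed point and never communicate.

We consider two trust models, indexed by $p$. In each, privacy in $w_j$ is required for every $j$ and every fixed value of the other trajectories.

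**Definition 3 (Trust models).**

- *Local model ($p=2$).* Agents have independent seeds. In round $k$, each agent sends its neighbors messages computed from its seed, its states through time $k$, and earlier messages. It then receives the round-$k$ messages and chooses $u_i(k)$. The transcript of all messages must be $(\epsilon_j,\delta_j)$-private in $w_j$.
- *Aggregator model ($p=\infty$).* Trusted relays may perform any computation consistent with Definition 2. Only the collection $(U_i)_{i\ne j}$ must be $(\epsilon_j,\delta_j)$-private in $w_j$.

**Remark 1.** In [1], adjacency is imposed on $x_j$. In closed loop $x_j$ depends on the protocol, so we impose adjacency on the exogenous signal $w_j$, to which a detour is added. All of our guarantees concern $w_j$.

The law analyzed in [1, Lemma 2] belongs to the local model. If each weighted degree times the stepsize is at most $1$, its transcript is a fixed function of the signals $H_jw_j+\text{noise}$, where $H_j$ is a first-order filter with $\ell_2$ gain at most $2$. It is therefore private in our sense once its noise is doubled.

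### 3.3 Estimation Costs on Balls

For an agent $i$ and an integer $r\ge1$, define
$$V_i(r)=\min\Big\{\sum_ja_j^2s_j^2+\frac{\|a\sigma\|_p^2}{r^2}\ :\ \sum_ja_j=1,\ \operatorname{supp}a\subseteq B_i(r)\Big\},\tag{1}$$
and let $\bar V_i(r)=\min\{s_i^2,V_i(r)\}$. This is the error of a private weighted mean over a ball. For $p=\infty$ it has the form of the objective in [12].

For $o\in\{0\}\cup[N]$, with the conventions $B_0(r)=\emptyset$ and $V_0(r)=0$, define
$$W_o(r)=\frac1N\sum_{i\notin B_o(r)}\big(\bar V_i(r)+V_o(r)\big),\qquad W(r)=\min_oW_o(r),\qquad \mathcal E_p=\sum_{r\ge1}W(r).\tag{2}$$

At time scale $r$, an agent either follows its own trajectory or follows a private mean over its ball. Agents near an anchor $o$ may instead all follow the anchor's mean, and then they agree exactly. The remaining agents pay for their own error and for the anchor's. The choice $o=0$ uses no anchor.

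The functions $V_i$, $W_o$ and $W$ are nonincreasing in $r$. Also $W(1)=\frac1N\sum_is_i^2$, and $W(r)=0$ exactly when $r$ exceeds the radius of $\mathcal G$. Let $R\le N$ be the smallest dyadic number exceeding the radius.

### 3.4 Private Communications (Solution to Problem 1.i)

For a trajectory $h$ and dyadic $r$, let $\bar h_r(q)$ be the average of $h$ over block $q$, namely the times $qr,\dots,qr+r-1$. All sequences are zero at negative indices. Define
$$h^r(q)=\bar h_r(q)-\bar h_r(q-1)\quad(r<R),\qquad h^R(q)=\bar h_R(q).$$
For a sequence $y$ and $q_0=2\lfloor k/2r\rfloor-7$, define
$$(S_ry)(k)=\tfrac12y(q_0)+\sum_{q=q_0+1}^{\lfloor k/r\rfloor-4}y(q)\quad(r<R),\qquad (S_Ry)(k)=y(\lfloor k/R\rfloor-4).$$
Each expression has at most five terms. Telescoping gives, for $r<R$,
$$(S_rh^r)(k)=\bar h_r(\lfloor k/r\rfloor-4)-\bar h_{2r}(\lfloor k/2r\rfloor-4).\tag{3}$$
Summing over dyadic $r\le R$ then gives
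$$\sum_r(S_rh^r)(k)=h(k-4).\tag{4}$$

**Algorithm 1 (Multiscale private formation controller).** Agents share a clock and know the graph and all parameters. Steps 1–4 are performed for each dyadic $r\le R$.

1. Choose an anchor $o(r)$ that attains $W(r)$.
2. Rank the agents by increasing $V_m(r)$. In this order, call $m$ a *center* if $B_m(r)$ is disjoint from the balls of all earlier centers. Let $m(i)$ be the best-ranked center within distance $2r-2$ of $i$.
3. For each center $m$, and for $m=o(r)$ if $o(r)\ne0$, let $a$ attain $V_m(r)$. After block $q$, release
$$y_{m,r}(q)=\sum_ja_jw_j^r(q)+\mathcal N\big(0,\,400\,\|a\sigma\|_p^2\,r^{-1}I_d\big).$$
For $p=2$, each agent $j$ adds fresh $\mathcal N(0,400\sigma_j^2r^{-1}I_d)$ noise to $w_j^r(q)$, and only these noisy values are summed. For $p=\infty$, the relays add fresh noise to each release.
4. Agent $i$ sets $z_{i,r}=y_{o(r),r}$ if $i\in B_{o(r)}(r)$. Otherwise it sets $z_{i,r}=y_{m(i),r}$ if $V_i(r)<s_i^2$, and $z_{i,r}=w_i^r$ if not.
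5. Agent $i$ chooses its inputs so that $U_i(k)=-w_i(k-4)+\sum_r(S_rz_{i,r})(k)$.

Every agent is a center or has a ball that meets the ball of an earlier center. Hence $m(i)$ exists and $V_{m(i)}(r)\le V_i(r)$.

**Lemma 2.** Under Assumptions 1 and 2, Algorithm 1 is a private protocol in model $p$. It sends $O(\log N)$ vectors in $\mathbb R^d$ over each link per step.

*Proof.* See Appendix A.1. ∎

## 4 Performance of Differentially Private Formation Control

This section solves Problem 1.ii.

### 4.1 Limits at One Time Scale

We first bound how much of a high-dimensional Gaussian vector can be recovered from any private output.

**Lemma 3.** Let $0<\epsilon\le2$, $0<\delta\le1/8$, $\delta\ln(1/\delta)\le\epsilon^2$ and $\beta>0$. Set $\mu=\epsilon/\sqrt{\ln(1/\delta)}$. For all sufficiently large $K$, the following holds. If $\xi\sim\mathcal N(0,I_K)$ and $\mathcal M$ is $(\epsilon,\delta)$-private for inputs at Euclidean distance at most $\beta$, then
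$$\frac1K\,\mathbb E\big\|\mathbb E[\xi\mid\mathcal M(\xi)]\big\|^2\lesssim\frac{\mu^2}{\beta^2}+\delta .$$

*Proof.* See Appendix A.2. ∎

For dyadic $r\ge4$, let $\psi_{r,q}$ be the Haar function that equals $r^{-1/2}$ on the first half of block $q$, equals $-r^{-1/2}$ on the second half, and vanishes elsewhere. Fix one of the $d$ coordinates and a horizon $T=Kr$, and set
$$\omega_{lm}(r)=\frac1{Kr^2}\sum_{q<K}\mathbb E\Big(\sum_k\psi_{r,q}(k)\big(x_l(k)-x_m(k)\big)\Big)^2 .$$

**Lemma 4.** Under Assumptions 1 and 2, every private protocol satisfies, for all large $K$,
$$\frac1{N^2}\sum_{l,m}\omega_{lm}(r)\gtrsim W(3r).$$
For $p=\infty$, it suffices that each pair $(U_l,U_m)$ be private in $w_j$ for all $j\notin\{l,m\}$.

*Proof.* See Appendix A.3. ∎

### 4.2 The Optimal Error

Let $e_p^\star$ be the infimum of $e_{ss}$ over all private protocols in model $p$.

**Theorem 1.** Under Assumptions 1 and 2, for $p\in\{2,\infty\}$,
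$$e_p^\star\asymp d\,\mathcal E_p ,$$
and Algorithm 1 attains this order. The constants do not depend on the graph, on $N$ or $d$, or on any agent's parameters.

*Proof.* The upper bound is proved in Appendix B. For the lower bound, fix a coordinate and use the identity
$$\frac1N\sum_i(x_i-\bar x)^2=\frac1{2N^2}\sum_{l,m}(x_l-x_m)^2.$$
The Haar functions are orthonormal. For $T$ a multiple of $R$, Bessel's inequality therefore gives
$$\frac1T\sum_{k<T}\mathbb E\big(x_l(k)-x_m(k)\big)^2\ge\sum_{\substack{r\text{ dyadic}\\4\le r\le R}}r\,\omega_{lm}(r).$$
Averaging over $l,m$, applying Lemma 4 and summing over coordinates gives $e_{ss}\gtrsim d\sum_{r\ge4\text{ dyadic}}rW(3r)$.

In addition, $n(k-1)$ is independent of $x(k-1)+u(k-1)$, so $e_{ss}\ge d(1-1/N)W(1)$. Since $W$ is nonincreasing,
$$\mathcal E_p\le11\,W(1)+\sum_{r\ge4\text{ dyadic}}3r\,W(3r).$$
Combining these bounds completes the proof. ∎

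### 4.3 Removing the Aggregator

Now suppose that agents pass messages as in the local model, but each message is seen only by its sender and receiver. Call a protocol *$t$-private* if, for each coalition of at most $t$ agents and each $j$ outside it, the coalition's joint view is $(\epsilon_j,\delta_j)$-private in $w_j$. Coalition members follow the protocol.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $2\le t\le N/2$, and suppose $\mathcal G$ stays connected when any set of at most $t$ agents is deleted. Then the infimum of $e_{ss}$ over $t$-private protocols is of order $d\,\mathcal E_\infty$.

*Proof.* The pair $(U_l,U_m)$ is a function of the view of $\{l,m\}$. So Lemma 4 and the lower bound in Theorem 1 apply.

For the upper bound, we emulate each release of Algorithm 1 with $p=\infty$. Let its weights be $a$ and its noise variance be $\tau^2$. Following [18], the endpoints of each edge share a fresh mask $\eta_{ij}=-\eta_{ji}\sim\mathcal N(0,\Gamma\tau^2I_d)$. Every $j\in[N]$ floods the network with the share
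$$a_jw_j^r(q)+v_j+\sum_{i:\{i,j\}\text{ an edge}}\eta_{ji},\qquad v_j\sim\mathcal N(0,4\tau^2N^{-1}I_d).$$
The shares sum to the release, with noise variance $4\tau^2$. This changes the error bound by a constant factor.

The masks, and the shares with $a_j=0$, do not depend on $w$. They are sent in advance, and the algorithm's clock starts at time $N+1$ to allow this. Every other share originates within distance $3r-3$ of each agent that uses the release, so it arrives in time.

Let $H$ be the complement of a coalition, and let $L_H$ be the Laplacian of the connected graph induced on $H$. After the coalition subtracts the masks it knows, the shares from $H$ have noise covariance $\tau^2(4I/N+\Gamma L_H)$ in each coordinate. Changing $w_j$ shifts only entry $j$. As $\Gamma\to\infty$,
$$\big[(4I/N+\Gamma L_H)^{-1}\big]_{jj}\to\frac N{4|H|}\le\frac12 .$$
Choose $\Gamma$ so that this entry is at most $1$ for all coalitions and all $j$. The Mahalanobis shift is then no larger than in Appendix A.1, and privacy follows. ∎

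## 5 Privacy and Network Co-design

This section solves Problem 1.iii.

### 5.1 Choosing the Topology

Call the agents *identical* if $s_i=s$ and $\sigma_i=\sigma$ for all $i$, and let $\Lambda=\sigma/s$. Uniform weights then attain (1), so
$$\frac{V_i(r)}{s^2}=\frac1{|B_i(r)|}+\frac{\Lambda^2}{r^2}\cdot\begin{cases}|B_i(r)|^{-1},&p=2,\\ |B_i(r)|^{-2},&p=\infty.\end{cases}\tag{5}$$
From (2), we always have $W(r)\le\max_i\bar V_i(r)$. Conversely,
$$W(r)\ge\tfrac12\min_i\bar V_i(r)\quad\text{if }|B_o(r)|\le N/2\text{ for all }o.\tag{6}$$

**Theorem 3.** Consider identical agents with $\Lambda\ge1$ under Assumption 2, and let $\Delta\ge3$. In both trust models, the minimum of $e_p^\star$ over connected graphs of maximum degree at most $\Delta$ is of order
$$d\,s^2\Big(1+\frac{\log\min\{N,\Lambda\}}{\log\Delta}\Big).$$
A balanced tree attains this order.

*Proof.* Every such graph has $|B_i(r)|\le\Delta^r$. If $\Delta^{2r}\le\min\{N,\Lambda\}$, then $|B_i(r)|\le N/2$ and $r|B_i(r)|\le\Lambda$. Equations (5) and (6) then give $W(r)\ge s^2/2$. Together with $W(1)=s^2$, this proves the lower bound.

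For the upper bound, fill a tree level by level with $\Delta-1$ children per node. Its depth $h$ satisfies $(\Delta-1)^{h-1}\le N$. For $1\le m\le h$, every agent is within distance $m$ of the root of a complete subtree of depth $m-1$. Hence $|B_i(2m)|\ge(\Delta-1)^{m-1}$, and
$$W(2m)\le s^2\min\{1,\,2\Lambda^2(\Delta-1)^{1-m}\}.$$
Also $W(r)=0$ for $r>h$. Summing gives $\mathcal E_p\lesssim s^2\min\{h,\,1+\log\Lambda/\log\Delta\}$. ∎

**Remark 2.** With unit weights, this tree has algebraic connectivity $O(\Delta/N)$. Large algebraic connectivity, which is the design objective in [1], is therefore unnecessary once the controller is also designed.

### 5.2 Convex Co-Design

Fix the graph $\mathcal G$ of available links, the parameters $s_i,b_i,\delta_i$, and an error requirement $e_R$. Each $\epsilon_i$ is to be chosen from a closed interval on which Assumption 2 holds. As in [1], the objective is to minimize $\sum_i\epsilon_i^2$.

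**Theorem 4.** For each trust model there are at most $2N$ explicit convex programs in the variables $\theta_i=\epsilon_i^2$, each minimizing $\sum_i\theta_i$, with two properties.

1. At any feasible point of any program, Algorithm 1 has $e_{ss}\le e_R$.
2. If any private protocol on $\mathcal G$ or a subgraph has $e_{ss}\le e_R/C$, with parameters in the given intervals, then those parameters are feasible for one of the programs. Here $C$ is universal.

Thus the best of the solutions has an objective value no larger than that of any design with error at most $e_R/C$.

*Proof.* We first reduce to two choices of anchor. Let $o^*$ be an agent whose ball contains more than $N/2$ agents at the smallest possible $r$. Set $W^\circ=\min\{W_0,W_{o^*}\}$. We claim that $W^\circ(3r)\le W(r)$.

Let $o$ attain $W(r)$. The claim is immediate if $o=0$. If $o\ne0$ and $|B_o(r)|\le N/2$, then $V_i(3r)\le V_o(r)$ for all $i\in B_o(r)$, so $W_0(3r)\le W_o(r)$. Otherwise $B_o(r)$ meets $B_{o^*}(r)$, so $B_o(r)\subseteq B_{o^*}(3r)$ and $W_{o^*}(3r)\le W_o(r)$. This proves the claim. Since $W\le W^\circ$, with equality at $r=1$,
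$$\mathcal E_p\asymp\sum_{r\le N\text{ dyadic}}rW^\circ(r).$$

Next, $\sigma_j^{-2}$ is linear in $\theta_j$. Define
$$P_i(r)=\sum_{j\in B_i(r)}\big(s_j^2+\sigma_j^2/r^2\big)^{-1}\qquad(p=2),$$
$$P_i(r)=\max\Big\{\Big(\sum_{j\in B_i(r)}\sqrt{\pi_j}\Big)^2:\ \sum_j\pi_js_j^2\le1,\ 0\le\pi_j\le r^2\sigma_j^{-2}\Big\}\qquad(p=\infty).$$
Both are concave in $\theta$. The second is so because its objective is concave and its constraints are linear in $(\pi,\theta)$. Both satisfy $1\le V_iP_i\le2$, by homogeneity in (1).

Replace $V_i$ by $1/P_i$ and $\bar V_i$ by $1/(s_i^{-2}+P_i)$ in (2). This gives convex functions $\widetilde W_o(r)\asymp W_o(r)$. There are at most $2N$ maps $\chi$ from the dyadic numbers $r\le N$ to $\{0,o^*\}$. For each one, impose the interval constraints and
$$C_1d\sum_rr\,\widetilde W_{\chi(r)}(r)\le e_R .$$
The minimum of this sum over $\chi$ is of order $\mathcal E_p$. A protocol on a subgraph is also a protocol on $\mathcal G$. Both properties now follow from Theorem 1, for suitable universal $C_1$ and $C$. ∎

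## 6 Examples

Both examples use identical agents with $\Lambda\ge1$ under Assumption 2.

*Example 1: (The price of having no aggregator.)* Let $\mathcal G$ be the $D$-dimensional torus of side $n\ge3$. In this example constants may depend on $D$.

We have $|B_i(r)|\asymp r^D$ for $r\le Dn$, and $W(r)=0$ for larger $r$. Also, (6) applies for $r\le n/4$. By monotonicity, $\mathcal E_p\asymp\sum_{r\le n}\bar V_i(r)$. Substituting (5) gives
$$e_2^\star\asymp ds^2\Big(\min\{n,\Lambda^{2/(D+2)}\}+\sum_{r\le n}r^{-D}\Big),$$
$$e_\infty^\star\asymp ds^2\Big(\min\{n,\Lambda^{1/(D+1)}\}+\sum_{r\le n}r^{-D}\Big).$$
For $D\ge2$ the last sum is bounded. On a large planar grid with periodic boundary, the error therefore grows like $\Lambda^{1/2}$ without an aggregator and like $\Lambda^{1/3}$ with one. By Theorem 2, private links attain the second rate against any two colluding agents. △

*Example 2: (The static law.)* With the stepsize absorbed into the weights, the law analyzed in [1, Lemma 2] is, in each coordinate,
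$$x(k+1)=(I-L)x(k)+Av(k)+n(k),\qquad v(k)\sim\mathcal N(0,\sigma^2I).$$
Here $A$ is the weighted adjacency matrix, $\mathcal D=\operatorname{diag}(d_j)$ is the degree matrix, and $L=\mathcal D-A$. We show that on any graph of maximum degree $\Delta$, and for all nonnegative symmetric weights,
$$e_{ss}\gtrsim\frac{d\,s^2}{\Delta}\min\{\Lambda,N\}.\tag{7}$$

If the error is finite, then the eigenvalues of $L$ on $\mathbf 1^\perp$ lie in $(0,2)$. Hence $0<d_j<2$ and
$$e_{ss}=\frac dN\operatorname{Tr}\big[(L(2I-L))^+(\sigma^2A^2+s^2I)\big].$$
We have $(L(2I-L))^+\succeq L^+/2$. Since $L\preceq2\mathcal D$, we also have $z^TL^+z\ge z^T\mathcal D^{-1}z/2$ for $z\perp\mathbf 1$. Applying this to the centered columns of $A$ and $I$ gives
$$e_{ss}\ge\frac d{4N}\sum_j\frac1{d_j}\Big[\frac{s^2}2+\sigma^2\sum_i\Big(A_{ji}-\frac{d_i}N\Big)^2\Big].$$
If $d_j<4\Delta/N$, then term $j$ of the sum is at least $Ns^2/(8\Delta)$. Otherwise some $A_{ji}\ge d_j/\Delta\ge2d_i/N$, and term $j$ is at least
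$$\frac{s^2}{2d_j}+\frac{\sigma^2d_j}{4\Delta^2}\ge\frac{\sigma s}{\sqrt2\,\Delta}.$$
This proves (7). For bounded degree, the best static design thus has an error exponentially larger than the optimum in Theorem 3, in units of $ds^2$. △

## 7 Conclusions

For translation-invariant protocols and small $\delta_i$, the cost of trajectory privacy in formation control is determined by how accurately each ball of the network can compute a private mean. This gives the optimal error on every graph, the value of a trusted aggregator, and order-optimal co-designs. We have not optimized the constants, so the results do not show that Algorithm 1 improves on the static law in small networks. Sharp constants, higher-order dynamics, and agents that deviate from the protocol are left for future work.

## Appendix A: Proofs of Supporting Lemmas

### A.1 Proof of Lemma 2

*Timing.* Block $q$ ends at time $(q+1)r-1$. Each release is summed along a breadth-first tree of its ball in $r-1$ rounds. For the next $2r-2$ rounds, each agent forwards the best-ranked center's release that it has heard. The anchor's release is sent back down its own tree.

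All of this ends before the release is first used, in $U_i((q+4)r)$, so locality holds. The centers' balls are disjoint, and at most three blocks per scale are in transit at once. Each link therefore carries $O(1)$ vectors per scale per step.

*Invariance.* The weights sum to one, so adding $c$ to every $w_j$ adds $c^r$ to every $z_{i,r}$. By (4), $U_i$ does not change. The inputs are Gaussian, so their moments are finite.

*Privacy.* We claim that, for $h\in\ell_2$,
$$\sum_rr\sum_q\|h^r(q)\|^2\le48\|h\|_{\ell_2}^2.\tag{8}$$
Let $E_\rho$ be the orthogonal projection onto sequences that are constant on blocks of length $\rho$. For dyadic $\rho$, set $h_\rho=(E_\rho-E_{2\rho})h$. These sequences are orthogonal, and $E_rh=\sum_{\rho\ge r}h_\rho$.

For $r<R$, a sequence $f$ that is constant on blocks of length $\rho\ge r$ satisfies $r\sum_q\|f^r(q)\|^2\le4(r/\rho)\|f\|_{\ell_2}^2$. Hence
$$\Big(r\sum_q\|h^r(q)\|^2\Big)^{1/2}\le2\sum_{\rho\ge r}(r/\rho)^{1/2}\|h_\rho\|_{\ell_2}.$$
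By Young's inequality, the scales $r<R$ contribute at most $4(1-2^{-1/2})^{-2}\|h\|_{\ell_2}^2\le47\|h\|_{\ell_2}^2$. The scale $R$ contributes at most $\|h\|_{\ell_2}^2$. This proves (8).

For $p=2$, agent $j$ produces one noisy value per block, and the transcript is a function of the agents' noisy values. For $p=\infty$, agent $j$ enters at most two releases per block, each with $|a_j|/\|a\sigma\|_\infty\le1/\sigma_j$. The other agents' inputs depend on $w_j$ only through the releases.

In both cases (8) bounds the Mahalanobis shift $z$ by
$$z^2\le\frac{96\,b_j^2}{400\,\sigma_j^2}\le\frac{\epsilon_j^2}{4\ln(1/\delta_j)}.$$
Since $\epsilon_j\le2$ and $\delta_j\le1/8$, we get $\epsilon_j/z-z/2\ge\sqrt{2\ln(1/\delta_j)}$. Lemma 1 and $Q(y)\le e^{-y^2/2}$ complete the proof. ∎

### A.2 Proof of Lemma 3

It suffices to bound the limit superior along an arbitrary sequence of mechanisms with $K\to\infty$. Let $\hat\xi=\mathbb E[\xi\mid\mathcal M(\xi)]$. Let $\theta=\hat\xi/\|\hat\xi\|$, or a fixed unit vector if $\hat\xi=0$. Then $\theta$ is a private output.

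Put $Y_K=\theta^T\xi/\sqrt K$. Since $\mathbb E\|\hat\xi\|^2=\mathbb E[\|\hat\xi\|\,\theta^T\xi]$, the Cauchy–Schwarz inequality gives
$$K^{-1}\mathbb E\|\hat\xi\|^2\le\mathbb E(Y_K)_+^2 .$$
We have $|Y_K|\le\|\xi\|/\sqrt K$, which tends to $1$ in mean square. Passing to a subsequence, $Y_K$ converges in law to some $Y$ with $|Y|\le1$, and $\mathbb E(Y_K)_+^2\to\mathbb EY_+^2$.

Let $g\sim\mathcal N(0,I_K)$ be independent of everything above. With $\tau=\beta/(2\sqrt K)$ and $\rho=\sqrt{1-\tau^2}$, set
$$\xi'=\rho\xi-\tau g,\qquad g'=\tau\xi+\rho g.$$
Then $\xi'$ and $g'$ are independent standard Gaussian vectors, $\xi=\rho\xi'+\tau g'$, and $\|\xi-\xi'\|\to\beta/2$ in probability.

Let $\theta'$ be the output on input $\xi'$. With $G$ a standard Gaussian independent of $Y$, we have in law
$$\Big(\frac{\theta^T\xi}{\sqrt K},\,\theta^Tg'\Big)\to\Big(Y,\,G+\frac{\beta Y}2\Big),\qquad\Big(\frac{\theta'^T\xi}{\sqrt K},\,\theta'^Tg'\Big)\to(Y,G).$$
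The first limit uses that $g$ is independent of $(\xi,\theta)$. The second uses that $g'$ is independent of $(\xi',\theta')$.

Conditionally on $(\xi,g)$, apply privacy to the event that the two components exceed $y$ and $t$, respectively. At each continuity point $y>0$ of the law of $Y$, the limit gives
$$\mathbb P[Y>y]\,Q(t-\beta y/2)\le e^\epsilon\,\mathbb P[Y>y]\,Q(t)+\delta .$$
Set $z=\beta y/2$ and $t=\epsilon/z+z/2$. Then $\mathbb P[Y>y]\le\delta/H(z)$, where
$$H(z)=Q\Big(\frac\epsilon z-\frac z2\Big)-e^\epsilon Q\Big(\frac\epsilon z+\frac z2\Big)=\int_0^z\varphi\Big(\frac\epsilon u-\frac u2\Big)du$$
is the Gaussian privacy profile [16]. The second equality follows by differentiation.

For $z\le1$, integrating over $[z/2,z]$ gives $H(z)\gtrsim ze^{-2\epsilon^2/z^2}$. For $z\ge1$, we have $H(z)\ge H(1)\gtrsim1$. Thus $z/H(z)\lesssim z+e^{2\epsilon^2/z^2}$. The exponential is at most $\delta^{-1/8}$ for $z\ge4\mu$, and at most $e^2$ for $z\ge\epsilon$. Therefore
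$$\mathbb EY_+^2\le\frac{64\mu^2}{\beta^2}+\frac{8\delta}{\beta^2}\int_{[4\mu,\beta/2]}\frac{z\,dz}{H(z)}\lesssim\frac{\mu^2}{\beta^2}+\delta+\frac\delta\beta+\frac{\epsilon\delta^{7/8}}{\beta^2},$$
where the interval may be empty.

By hypothesis $\delta\le\mu^2$. Hence $\delta/\beta\le\delta+\mu^2/\beta^2$, and $\epsilon\delta^{7/8}\le\mu^2\delta^{3/8}\sqrt{\ln(1/\delta)}\lesssim\mu^2$. ∎

### A.3 Proof of Lemma 4

We work in the fixed coordinate and omit $r$ from $\psi_{r,q}$ and $\omega_{lm}(r)$. For random vectors in $\mathbb R^K$, write $\langle X,X'\rangle=K^{-1}\mathbb E[X^TX']$, with norm $\|\cdot\|_*$. Define $X_i\in\mathbb R^K$ by $X_i(q)=\sum_k\psi_q(k)x_i(k)$. Then $\|X_l-X_m\|_*^2=r^2\omega_{lm}$.

**Step 1: the protocol induces local averaging weights.** Let $c_q$ be the triangle wave that vanishes for $k\le qr$ and $k\ge qr+r$. Its increments are $+r^{-1/2}$ on the first and last quarters of block $q$, and $-r^{-1/2}$ on the middle half. Then
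$$\|c_q\|_{\ell_2}\le r/4,\qquad\sum_k\psi_q(k)c_q(k)=r/8 .$$
The variables
$$\xi_j(q)=s_j^{-1}\sum_k\big(c_q(k+1)-c_q(k)\big)n_j(k)$$
are independent standard Gaussians. Moreover, $w_j=s_j\sum_{q<K}\xi_j(q)c_q+w_j^\perp$, with $w_j^\perp$ independent of $\xi_j$. Define
$$a_{ij}=\frac{8}{rs_j}\langle X_i,\xi_j\rangle .$$

If $j\notin B_i(r)$, locality shows that $X_i(q)$ depends on $w_j$ only before time $qr$. It is then independent of $\xi_j(q)$, so $a_{ij}=0$.

Next let $\zeta=\sum_j\xi_j(q)/s_j$. The covariance of $w_j(k)$ with $\zeta$ is $c_q(k)$ for every $j$. Hence
$$w_j=w_j^\circ+\frac{\zeta}{\operatorname{Var}\zeta}\,c_q,$$
with $w^\circ$ independent of $\zeta$. By translation invariance, $U_i(k)$ is independent of $\zeta$. So $\mathbb E[X_i(q)\zeta]=r/8$, which gives $\sum_ja_{ij}=1$.

**Step 2: privacy limits differences between rows.** Fix $l\ne m$ and let $Z=X_l-X_m$. The $\xi_j$ are orthonormal, so Bessel's inequality gives
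$$\sum_js_j^2(a_{lj}-a_{mj})^2\le64\,\omega_{lm}.\tag{9}$$

Changing $\xi_j$ by at most $\beta_j=4b_j/(rs_j)$ in Euclidean norm changes $w_j$ by at most $b_j$. Thus any output that is private in $w_j$ is private in $\xi_j$ at distance $\beta_j$. For large $K$, Lemma 3 shows that the conditional mean $\hat\xi_j$ of $\xi_j$ given such an output satisfies
$$\|\hat\xi_j\|_*\le\kappa_j:=C_0\big(rs_j/\sigma_j+\sqrt{\delta_j}\big),$$
with $C_0$ universal. Let $j$ range over $[N]\setminus\{l,m\}$.

For $p=\infty$, take the output to be $Z$. It is a function of $(U_l,U_m,w_l,w_m)$, so it is private in $w_j$. Then $|\langle Z,\xi_j\rangle|=|\langle Z,\hat\xi_j\rangle|\le\kappa_j\|Z\|_*$.

For $p=2$, take the output to be the transcript through round $T$. The pairs $(w_j,\text{seed}_j)$ are conditionally independent given this transcript. This follows by induction, because each message is a function of one pair and earlier messages.

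Now $Z$ is a function of the transcript and the pairs of $l$ and $m$. Hence $\langle Z,\xi_j\rangle=\langle Z,\hat\xi_j\rangle$. Likewise $\langle\hat\xi_j,\hat\xi_{j'}\rangle=\langle\xi_j,\xi_{j'}\rangle=0$ for $j\ne j'$. Bessel's inequality gives $\sum_j\langle Z,\xi_j\rangle^2/\kappa_j^2\le\|Z\|_*^2$.

In both models, then, the vector with entries $\langle Z,\xi_j\rangle/\kappa_j$ has $p$-norm at most $r\sqrt{\omega_{lm}}$. Put $\eta=N^{-3/2}/s_{\max}$, so that $\sqrt{\delta_j}/s_j\le\eta$ by Assumption 2. We obtain a nonnegative vector $g$ with
$$|a_{lj}-a_{mj}|\le g_j\Big(\frac r{\sigma_j}+\eta\Big)\quad(j\ne l,m),\qquad\|g\|_p^2\lesssim\omega_{lm}.\tag{10}$$

**Step 3: comparison with a reference row.** Let $\Omega=N^{-2}\sum_{l,m}\omega_{lm}$. Choose distinct $o,o'$ with the two smallest values of $\sum_i\omega_{io}$. Put $\Omega_i=\omega_{io}+\omega_{io'}$, so that $\sum_i\Omega_i\le2N\Omega$.

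Define $a^*_j=a_{oj}$ for $j\ne o$, and $a^*_o=a_{o'o}$. This vector is supported in $B_o(r)$. Let $f_{ij}=a_{ij}-a^*_j$. Apply (9) and (10) to the pair $(i,o)$ for the entries $j\ne o$, and to the pair $(i,o')$ for the entry $o$. This gives
$$\sum_js_j^2f_{ij}^2\le64\,\Omega_i,\qquad|f_{ij}|\le g_{ij}\Big(\frac r{\sigma_j}+\eta\Big)\quad(j\ne i),\qquad\|g_i\|_p^2\lesssim\Omega_i .$$

For $j\ne i$, let $f'_{ij}$ be $f_{ij}$ clipped to magnitude at most $g_{ij}r/\sigma_j$, and set $f'_{ii}=0$. Then
$$\sum_js_j^2(f'_{ij})^2+\frac{\|f_i'\sigma\|_p^2}{r^2}\lesssim\Omega_i,\tag{11}$$
$$\sum_{j\ne i}|f_{ij}-f'_{ij}|\lesssim N\eta\sqrt{N\Omega}=\frac{\sqrt\Omega}{s_{\max}}.\tag{12}$$
If the left side of (12) exceeds $1/8$ for some $i$, then $\Omega\gtrsim s_{\max}^2\ge W(3r)$, and we are done. So assume it is at most $1/8$ for all $i$. We then have the following fact.

> $(\star)$ If $J\subseteq B_m(3r)$ and $\big|\sum_{j\in J}f_{ij}\big|\ge1/2$, then either $V_m(3r)\lesssim\Omega_i$, or $i\in J$ and $s_i^2\lesssim\Omega_i$.

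Indeed, the second alternative holds if $i\in J$ and $|f_{ii}|\ge1/8$. Otherwise $|\sum_{j\in J}f'_{ij}|\ge1/4$. Restricting $f_i'$ to $J$ and dividing by this signed sum gives a feasible vector for $V_m(3r)$, and (11) bounds its cost.

Call $i$ *far* if $B_i(r)\cap B_o(r)=\emptyset$. For far $i$, the sum of $f_{ij}$ over $J=B_i(r)$ is $1$. So $(\star)$ gives $\bar V_i(3r)\lesssim\Omega_i$. Two cases remain.

- Suppose $\sum_ja_j^*\ge1/2$. For far $i$, take $J=B_o(r)$, which does not contain $i$. The sum over $J$ is $-\sum_ja_j^*$, so $V_o(3r)\lesssim\Omega_i$. Every agent outside $B_o(3r)$ is far, and hence $W_o(3r)\lesssim\Omega$.
- Suppose $\sum_ja_j^*<1/2$. If $i$ is not far, take $J=B_i(3r)$, which contains $B_i(r)\cup B_o(r)$. The sum over $J$ exceeds $1/2$, so $\bar V_i(3r)\lesssim\Omega_i$. This bound now holds for all $i$, and hence $W_0(3r)\lesssim\Omega$.

In both cases $W(3r)\lesssim\Omega$. ∎

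## Appendix B: Proof of the Upper Bound in Theorem 1

Fix a coordinate and a time $k\ge10R$. Define the common reference $x_*=\sum_rS_ry_{o(r),r}$, with $y_{0,r}=0$. The centroid minimizes the sum of squared distances, so it suffices to bound $\frac1N\sum_i\mathbb E(x_i(k)-x_*(k))^2$.

Since $W(R)=0$, every agent lies in $B_{o(R)}(R)$. Step 5 of Algorithm 1 therefore gives
$$x_i(k)-x_*(k)=w_i(k)-w_i(k-4)+\sum_{r<R}S_r\big(z_{i,r}-y_{o(r),r}\big)(k).\tag{13}$$
The difference $w_i(k)-w_i(k-4)$ has second moment $4s_i^2$.

Put $\nu_r^2=\bar V_i(r)+V_{o(r)}(r)$ if $i\notin B_{o(r)}(r)$. Otherwise put $\nu_r=0$, in which case term $r$ of the sum vanishes. We split each term into process noise and privacy noise.

*Process noise.* By (3), $(S_rw_j^r)(k)$ is a difference of two averages of $w_j$ over times in $(k-10r,k]$. It therefore equals $\sum_t\gamma_r(t)n_j(t)$, where $|\gamma_r|\le1$ and $\gamma_r$ is supported on at most $10r$ times.

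The process part of term $r$ is thus $\sum_t\gamma_r(t)\sum_j\alpha_jn_j(t)$, where $\alpha$ is a difference of two weight vectors with $\sum_j\alpha_j^2s_j^2\le2\nu_r^2$. The covariance of terms $r$ and $r'$ is at most $20\min\{r,r'\}\nu_r\nu_{r'}$. Their total variance is at most
$$20\sum_{r,r'}\sqrt{\frac{\min\{r,r'\}}{\max\{r,r'\}}}\,\big(\sqrt r\,\nu_r\big)\big(\sqrt{r'}\,\nu_{r'}\big)\le120\sum_rr\nu_r^2 ,$$
because $\sum_{m\in\mathbb Z}2^{-|m|/2}<6$.

*Privacy noise.* This noise is independent of the process noise, and it is independent across scales and blocks. By (1), the noise in one release $y_{m,r}(q)$ has variance at most $400\,rV_m(r)$. Since $S_r$ uses at most five blocks, term $r$ contributes at most $4000\,r\nu_r^2$.

Combining these bounds in (13) gives
$$\mathbb E\big(x_i(k)-x_*(k)\big)^2\lesssim s_i^2+\sum_rr\nu_r^2.$$
The average of $\nu_r^2$ over $i$ is $W(r)$. Summing over coordinates and using that $W$ is nonincreasing,
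$$e_{ss}\lesssim d\Big(W(1)+\sum_{r\text{ dyadic}}rW(r)\Big)\lesssim d\,\mathcal E_p .\qquad\blacksquare$$
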